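# Detecting Identical Objects with Keypoint Autoencoders: Sharp Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

The localisation guarantee known for keypoint autoencoders assumes that all objects in an image look different. We determine how many keypoints are needed when they look the same. We consider sparse random scenes with $k$ identical objects, and allow any encoder with a local receptive field, positional encodings and a soft argmax at any temperature. We prove that with $n=\frac{6}{\pi^2}k(\log k+c)$ keypoints, the best achievable probability of detecting every object tends to $\exp(-e^{-c})$. This is the coupon collector's limit law, reached with 39% fewer keypoints than independent random heatmaps require. The same threshold governs exact reconstruction by a local decoder. We also find the optimal recall for every ratio $n/k$. With one keypoint per object it is 78.2%, whatever the depth or width of the network.

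## 1 Introduction

A keypoint autoencoder computes heatmaps from an image, reduces each to a point with a soft argmax, and reconstructs the image from these points [2]. Longa and Henriques [1] bound the position error of such a model in terms of its receptive fields. Their theorem assumes that no image contains two identical objects. Images of cells, particles or manufactured parts typically violate this assumption.

A translation equivariant encoder has no reason to prefer one copy of an object to another. The natural repair is to give the encoder the positional encodings that the decoder of [1] already receives. Each heatmap can then prefer some locations to others. However, a heatmap with a small receptive field cannot know which copies the other heatmaps have chosen, so some copies are detected repeatedly and others are missed. We ask: **how many keypoints does the best such encoder need to detect $k$ identical objects?**

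We specify the scenes and architecture in sec. 3, state our theorems in sec. 4, and compare the optimum with two simple designs in sec. 5. Sec. 6 discusses consequences and limitations. Our contributions are:

1. A sharp threshold of $\frac{6}{\pi^2}k\log k$ keypoints for detecting or reconstructing a whole scene, with the optimal success probability throughout the critical window.
2. The optimal recall when the number of keypoints is proportional to the number of objects.
3. A construction of positional encodings that attains both limits.

## 2 Related Work

**Detection of Repeated Objects.** The architecture comes from Jakab et al. [2], and its analysis through receptive fields from [1]. MIST [3] and TUSK [4] observe empirically that using one heatmap per keypoint fails on repeated instances, and instead extract several maxima from one heatmap. Supplying coordinates to a convolutional network is a standard way to break its symmetry [5, 6]. We know of no earlier determination of the number of keypoints that this approach requires.

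**Families of Rankings.** Dushnik [7] and Spencer [8] studied families of orders in which each member of *every* $k$-set comes first at least once. For $k\ge3$, the size of such a family must grow with the ground set. Johnson and Wickes [9] study the fraction of $k$-sets on which a family induces all possible orders. Our problem reduces to an average-case version of Dushnik's, with $k\to\infty$. For independent random orders, it is the coupon collector's problem, with threshold $k(\log k+c)$ [10]. We improve the constant and prove optimality over all families.

**Proof Techniques.** Our construction uses the complete mixability theorem of Wang and Wang [11]. The idea of minimising a convex function of a sum by isolating large summands and mixing the rest is also theirs. A correlation inequality combined with Jensen's inequality produces $\pi^2/6$ in the analysis of the PPSZ algorithm [12], for a different problem. Our planting procedure is a form of resampling, as in [13].

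## 3 Method

**Scenes.** The centres $u_1,\dots,u_k$ are independent and uniform on an $L\times L$ grid of pixels. A fixed template of odd side $s_o$ is pasted at each centre, on a constant background with a margin wide enough to avoid edge effects. Distances are in the maximum norm.

Let $s_\psi\ge s_o$ be the encoder receptive field size, and put $\rho=(s_\psi+s_o)/2$. A scene is *separated* if its centres are more than $2\rho$ apart. We assume that in a separated scene the template occurs as a patch only at the centres, as is true of the white squares used in [1]. Other scenes may be drawn by any rule.

**Encoder.** For $j=1,\dots,n$, the heatmap value $\psi_j[p]$ is an arbitrary real function of the pixel $p$ and the $s_\psi\times s_\psi$ patch around it. This covers every convolutional network with this receptive field and any positional encoding. For a temperature $\Theta>0$, the keypoints are

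$$z_j=\frac{\sum_p p\,e^{\psi_j[p]/\Theta}}{\sum_p e^{\psi_j[p]/\Theta}}.$$

This is the usual softmax over all pixels [2], rather than the axis-wise normalisation written in [1].

**Detection.** Object $i$ is *detected* if some keypoint lies within a tolerance $\Delta>0$ of $u_i$. The *recall* is the expected fraction of objects detected. We write $P^*$ for the supremum, over encoders and temperatures, of the probability that all objects are detected, and $R^*$ for the supremum of the recall.

All limits are taken as $k\to\infty$ in the sparse regime

$$\varepsilon:=\frac{k(k+n)(\rho+\Delta)^2}{L^2}\longrightarrow0.\tag{1}$$

**Decoder.** Each keypoint is rendered as a Gaussian map, set to zero beyond a distance $r_G\ge1$. The output at $p$ is an arbitrary function of $p$ and the $s_\phi\times s_\phi$ patches of these maps around $p$, where $s_\phi\ge s_o$. Only corollary 4.4 involves the decoder.

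## 4 Theoretical Results

Logarithms are natural. Define

$$g(t)=-\log(1-e^{-t}),\qquad \zeta=\int_0^\infty g(t)\,dt=\frac{\pi^2}{6}.$$

**Theorem 4.1 (Detection Threshold).** *Let $c\in\mathbb R$ and $n=\frac{6}{\pi^2}k(\log k+c+o(1))$. Under (1),*

$$P^*\longrightarrow\exp(-e^{-c}).$$

The proof is in appendices A–C. Intuitively, each heatmap ranks the positions and selects the best occupied one. If on average $t$ objects outrank a position, an object there is passed over with probability about $1-e^{-t}=e^{-g(t)}$. These events are positively correlated, so the object is missed with probability at least about $\exp(-\sum_j g(t_j))$. Every heatmap distributes the same total $\zeta$ over the positions, so this sum has mean about $\zeta n/k$. The best encoder makes the sum constant, and misses about $ke^{-\zeta n/k}=e^{-c}$ objects.

Most of the proof rules out a further possibility: an encoder might concentrate its misses in a few scenes, and so succeed more often than their expected number suggests.

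**Theorem 4.2 (Recall vs. Number of Keypoints).** *Let $n/k\to\alpha\in(0,\infty)$, and let $v=v_\alpha$ be the unique positive solution of*

$$v+\frac1{g(v)}\int_v^\infty g(t)\,dt=\frac1\alpha.\tag{2}$$

*Under (1),*

$$R^*\longrightarrow R(\alpha):=\alpha(1-e^{-v})+(1-\alpha v)e^{-v}.$$

The proof is in appendices A and B. The left side of (2) has positive derivative and runs from $0$ to $\infty$, so $v_\alpha$ is well defined and continuous in $\alpha$. In the limiting optimal encoding, a fraction $\alpha v$ of the positions rely on a very high rank in a single heatmap. Each remaining position has lower ranks in several heatmaps, balanced so that all these positions have the same miss probability.

**Corollary 4.3 (Number of Keypoints vs. Confidence).** *Fix $p\in(0,1)$ and suppose $k^2(\log k)(\rho+\Delta)^2/L^2\to0$. The least $n$ for which $P^*\ge p$ is*

$$\frac6{\pi^2}\,k\Big(\log k-\log\log\frac1p+o(1)\Big).$$

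This follows from theorem 4.1 because $P^*$ is nondecreasing in $n$.

**Corollary 4.4 (Reconstruction Threshold).** *Suppose (1) holds with $\Delta=(s_\phi+s_o)/2+r_G$, and let $n$ be as in theorem 4.1. The best probability of reconstructing the image exactly, over all encoders and decoders, tends to $\exp(-e^{-c})$.*

**Corollary 4.5 (Equivariant Encoders).** *If the heatmaps depend only on the patch, and not on $p$, then for $k\ge2$ the probability of detecting even one object is $O(\varepsilon)$.*

Both are proved in appendix A.

## 5 Numerical Results

We compare the optimum with two simple encoders. The first assigns one keypoint to each of $n$ equal image cells. It needs order $k^2$ keypoints to detect every object, by the birthday problem. The second ranks the positions independently at random in each heatmap, and needs about $k\log k$. The table evaluates the limiting recall formulas; no networks were trained.

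| Keypoints per object, $\alpha$ | Cells, $\alpha(1-e^{-1/\alpha})$ | Independent, $1-e^{-\alpha}$ | Optimal, $R(\alpha)$ |
|---|---|---|---|
| 1 | 0.632 | 0.632 | **0.782** |
| 2 | 0.787 | 0.865 | **0.961** |
| 3 | 0.850 | 0.950 | **0.993** |

## 6 Discussion

Our results suggest three guidelines for sparse scenes with many repeated objects.

1. Keypoints should outnumber objects. With equal numbers, about 22% of the objects are missed even by the best encoder.
2. Positional preferences should be coordinated across heatmaps. This saves a factor of $6/\pi^2$ over independent preferences, and no further saving is possible.
3. Removing the factor $\log k$ requires leaving this architecture, for example through a global receptive field or top-$k$ selection [3, 4]. Extra depth or width at a fixed receptive field cannot remove it, and neither can a change of temperature.

The results have limitations. They describe what an encoder can represent, and do not show that training finds the optimum. They are asymptotic, and the error terms in appendix C decay very slowly. They do not cover crowded scenes, where a receptive field sees several objects. Finally, corollary 4.4 uses the truncation of the rendered Gaussians.

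## 7 Conclusion

We have determined the cost of dropping the assumption that objects are distinct. A local soft argmax encoder needs $\frac6{\pi^2}k\log k$ keypoints, to first order, to detect $k$ identical objects in a sparse random scene. We obtained the optimal success probability around this threshold, and the optimal recall at every linear budget.

## A From Heatmaps to Rankings

A *design* is a probability measure $\nu$ on $\mathbb R^n$ with atomless marginals. We call points of $\mathbb R^n$ *labels* and coordinates *channels*. Label $y$ *beats* $x$ in channel $j$ if $y_j<x_j$. A member of a finite set *wins* if it beats all other members in some channel. For $k$ independent labels with law $\nu$, let $p(\nu)$ be the probability that all win, and $r(\nu)$ the expected fraction that win.

**Lemma A.1.** $P^*=\sup_\nu p(\nu)+O(\varepsilon)$ *and* $R^*=\sup_\nu r(\nu)+O(\varepsilon)$.

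*Proof.* The scene is separated with probability $1-O(\varepsilon)$, and we restrict to this event. Fix an encoder. Let $B(u)$ be the set of pixels within $\rho$ of $u$, and let

$$w_j(u)=\sum_{p\in B(u)}e^{\psi_j[p]/\Theta},$$

computed on the image with a single object at $u$. In a separated scene the sets $B(u_i)$ are disjoint, and their unnormalised softmax masses are $w_j(u_i)$.

Suppose $z_j$ detects object $i$ although $w_j(u_i)$ is not strictly the largest of these masses. Then $B(u_i)$ has normalised mass $q\le1/2$. Write $z_j=qz_{\rm in}+(1-q)z_{\rm out}$, using the conditional means inside and outside $B(u_i)$. This gives $\|z_{\rm out}-u_i\|\le2\Delta+\rho$.

Now delete object $i$. The heatmap outside $B(u_i)$ is unchanged, so the new keypoint is a convex combination of $z_{\rm out}$ and a point within $\rho$ of $u_i$. It therefore lies within $2\Delta+\rho$ of $u_i$. But the new keypoint is a function of the other centres, so this has probability $O((\rho+\Delta)^2/L^2)$.

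Summing over $i$ and $j$ shows that, with probability $1-O(\varepsilon)$, every detected object strictly maximises some $w_j$. Give the object at $u$ the label $(-w_j(u))_j$, plus independent continuous noise small enough to preserve strict inequalities. This is a design in which those objects win, which proves both upper bounds.

Conversely, given $\nu$, assign independent labels to the grid pixels. Distinct centres receive independent labels. Hence, for either objective, some fixed assignment does as well as $\nu$ up to $O(\varepsilon)$. If $p$ is a grid pixel showing the template, let $\psi_j[p]$ be its rank in channel $j$, from $1$ (worst) to $L^2$ (best). Otherwise let $\psi_j[p]=0$. As $\Theta\to0$, each $z_j$ tends to the centre that wins channel $j$, uniformly over the finitely many separated scenes. ∎

**Proof of corollary 4.5.** Each $w_j$ is constant, so no object strictly maximises it. ∎

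**Proof of corollary 4.4, given theorem 4.1.** In the encoder just constructed, take $\Theta$ so small that every keypoint is at Euclidean distance less than $1/2$ from its centre. Thresholding the Gaussian maps then marks exactly the winning centres, and the decoder pastes the template there.

For the converse, fix an encoder and decoder. Let $Q$ be the set of grid positions at which the decoder shows the template when all its input maps are zero. In an exactly reconstructed separated scene, a position with no keypoint within $\Delta$ is a centre if and only if it lies in $Q$. If any such scene exists, then $|Q|\le k+n(2\Delta+1)^2$, so a random scene has a centre in $Q$ with probability $O(\varepsilon)$. Outside an event of probability $O(\varepsilon)$, exact reconstruction therefore requires every object to be detected. ∎

**Poisson Formulation.** Let $\eta$ be a Poisson process with intensity $\mu=\lambda\nu$, and put $\ell=\log\lambda$. Masses and integrals over labels refer to $\mu$. A set is *hit* if it contains a point of $\eta$. We use three standard facts [14, Chapters 4, 18, 20]:

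- **Harris:** increasing events are positively correlated.
- **Mecke:** $\mathbb E\sum_{y\in\eta}f(y,\eta)=\int\mathbb E f(y,\eta+y)\,dy$ for $f\ge0$, and likewise for tuples of distinct points.
- **Poincaré:** $\operatorname{Var}F\le\mathbb E\int(F(\eta+y)-F(\eta))^2dy$ for square-integrable $F$.

Let $D=D(\eta)$ be the set of labels that are beaten in each channel by some point of $\eta$. Then

$$\mathbb P(\text{all points of }\eta\text{ win})=\mathbb E\,e^{-\mu(D)}.\tag{3}$$

Indeed, suppose all members of a finite set $S$ win in $S$. The winners of $S\cup\xi$ are exactly $S$ if and only if $\xi\subset D(S)$, and in that case $D(S\cup\xi)=D(S)$. Summing over the set of winners with Mecke's formula gives

$$\mathbb E\,e^{-\mu(D)}=\sum_{i\ge0}\frac1{i!}\int \mathbf 1[\text{all of }S\text{ win}]\;e^{-\mu(D(S))}\,e^{-(\lambda-\mu(D(S)))}\,\mu^i(dS),$$

which is the left side of (3).

The property that all labels win passes to subsets, and $D$ increases when points are added. Also, $1-r(\nu)$ is the expectation of $\nu(D)$ for $k-1$ independent labels. Comparing with $\lambda=k\pm k^{2/3}$, it therefore suffices to prove:

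- **(I)** If $n/\lambda\to\alpha$, then $\inf_\nu\mathbb E\mu(D)/\lambda\to1-R(\alpha)$.
- **(II)** If $\zeta n/\lambda=\ell+c+o(1)$, some designs have $\mathbb E\mu(D)\le e^{-c}+o(1)$.
- **(III)** If $\zeta n/\lambda=\ell+c+o(1)$, every sequence of designs has $\mu(D)\ge e^{-c}-o(1)$ with probability $1-o(1)$.

Statement (I) gives theorem 4.2. Statements (II) and (III), with (3) and Jensen's inequality, give theorem 4.1.

## B Proofs of (I) and (II)

In this appendix $\alpha=n/\lambda$.

**Lower Bound in (I).** Put $t_j(x)=\mu\{y:y_j<x_j\}$ and $H(x)=\sum_jg(t_j(x))$. Each $t_j$ maps $\mu$ to Lebesgue measure on $[0,\lambda]$, so $\int H\le\zeta n$. By Harris, $\mathbb P(x\in D)\ge e^{-H(x)}$.

Let $v=v_\alpha$ and $a=g(v)$. The function $\varphi(y)=\big(e^{-y}-e^{-a}(1+a-y)\big)\mathbf 1[y\ge a]$ is convex and vanishes at $0$, so it is superadditive on $[0,\infty)$. Hence

$$e^{-H}\ge e^{-a}(1+a-H)+\sum_j\varphi(g(t_j)).$$

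Integrating,

$$\frac{\mathbb E\mu(D)}\lambda\ge\alpha\int_0^v(1-e^{-t})\,dt+e^{-a}\Big((1+a)(1-\alpha v)-\alpha\int_v^\infty g\Big).$$

By (2), the last bracket equals $1-\alpha v$. Since $e^{-a}=1-e^{-v}$, the right side is $1-R(\alpha)$.

**Construction.** We use the following theorem [11]. Suppose a law has a monotone density on its support $[p,q]$, and its mean lies between $p+(q-p)/d$ and $q-(q-p)/d$. Then $d$ variables with this law can be coupled to have constant sum.

Choose $0<v<1/\alpha$ and an integer $d\ge2$. Put

$$v_1=v+d(1/\alpha-v),\qquad a=\frac{\int_v^{v_1}g}{1/\alpha-v},$$

and suppose that

$$a\ge g(v)+d\,g(v_1).\tag{4}$$

If $t$ is uniform on $[v,v_1]$, then $g(t)$ has mean $a/d$ and a decreasing density, proportional to $1/(e^y-1)$. The lower condition on the mean follows from (4). The upper condition holds because the mean is at most the midpoint of the support. So there are variables $t_1,\dots,t_d$, each uniform on $[v,v_1]$, with $\sum_i g(t_i)=a$.

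Draw a label as follows. With probability $\alpha v$, take a single value uniform on $[0,v]$. Otherwise take the $d$ values above. Place the values in distinct, uniformly random channels, called *active*. Fill the other channels with independent values uniform on $[v_1,v_1+1]$. In each channel, $\mu\{y:y_j<t\}=t$ for $t\le v_1$.

A label with a single active value $t$ lies in $D$ with probability at most $1-e^{-t}$. Now consider a label $x$ with $d$ active values, and assume $d=\lambda^{o(1)}$ and $n=\lambda^{1+o(1)}$. Let $\Omega$ be the set of labels that beat $x$ in at least two of its active channels. Then $\mu(\Omega)\le\lambda d^4/n^2$, and the labels that beat it in at least three have mass at most $\lambda d^6/n^3$. Split the event $x\in D$ into three cases.

1. The set $\Omega$ is not hit. Then $d$ disjoint sets of masses at most $t_1,\dots,t_d$ must all be hit, which has probability at most $e^{-a}$.
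2. There are at least two points in $\Omega$, or some point beats $x$ in three active channels. This has probability at most $\lambda^{-2+o(1)}$.
3. There is exactly one point in $\Omega$, and it beats $x$ in two active channels. This has probability at most $\lambda^{-1+o(1)}$. If all active values exceed $\lambda^{-1/4}$, the remaining channels contribute a further factor of at most $4\lambda^{1/2}e^{-a}$. The fraction of labels with an active value below $\lambda^{-1/4}$ is at most $\alpha\lambda^{-1/4}$.

Together these give

$$\mathbb E\mu(D)\le n\int_0^v(1-e^{-t})\,dt+(1-\alpha v+o(1))\,\lambda e^{-a}+o(1).\tag{5}$$

**Upper Bound in (I).** Fix $v$ slightly above the limiting value of $v_\alpha$. By the monotonicity in (2), $\int_v^\infty g/(1/\alpha-v)>g(v)$, so (4) holds for large fixed $d$. In (5), let $\lambda\to\infty$, then $d\to\infty$, then $v\downarrow v_\alpha$. Then $a\to g(v_\alpha)$, and the bound on $\mathbb E\mu(D)/\lambda$ tends to $1-R(\alpha)$. ∎

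**Proof of (II).** Take $v=\lambda^{-2/3}$ and $d=\lceil\ell^2\rceil$. Then $v_1\sim\zeta\ell$, $a=\ell+c+o(1)$, and $g(v)+d\,g(v_1)=\frac23\ell+o(1)$. So (4) holds, and (5) gives $\mathbb E\mu(D)\le e^{-c}+o(1)$. ∎

## C Proof of (III)

We use the second moment method. Steps 1–3 show that either $D$ is very large, or Harris's inequality is nearly tight for most labels. Steps 4–6 show that in the latter case the events $x\in D$ cannot be strongly correlated for many pairs.

Throughout, $\lambda$ is large, estimates are uniform over the labels concerned, and

$$T=3\ell,\quad K=\lceil\ell^4\rceil,\quad h=\log\ell,\quad\theta=h^{-6},\quad\tau=\log(1/\theta),\quad\delta=e^{-\tau^2}.$$

Note that $\delta h^{C}\to0$ for every fixed $C$, and that $\tau^6=o(\log\ell)$.

### Step 1: Localisation

For $j=1,\dots,n$ in turn, call a label *available* if it lies in fewer than $K$ of $S_1,\dots,S_{j-1}$. Let $S_j$ consist of the available labels whose $j$th coordinate is below a threshold, chosen so that $\mu(S_j)=T$. This is possible because the unavailable mass never exceeds $nT/K=O(\lambda/\ell^2)$. Let $G$ be the set of labels still available at the end.

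Let $J(x)=\{j:x\in S_j\}$ be the *channels of $x$*, so that $|J(x)|\le K$. For $j\in J(x)$, define

$$U_j(x)=\{y\in S_j:y_j<x_j\},\qquad t_j(x)=\mu(U_j(x)),\qquad H(x)=\sum_{j\in J(x)}g(t_j(x)).$$

These replace the definitions of appendix B. Each $t_j$ maps $\mu|_{S_j}$ to Lebesgue measure on $[0,T]$, so $\int H\le\zeta n$. We ignore the null set where some $t_j$ vanishes. The sets $W(x)=\bigcup_{j\in J(x)}U_j(x)$ satisfy

$$\mu(W(x))\le KT,\qquad\mu\{x:y\in W(x)\}\le KT.\tag{6}$$

Let $A_x$ be the event that all the $U_j(x)$ are hit. By Harris,

$$\gamma(x):=H(x)+\log\mathbb P(A_x)\ge0.$$

With probability at least $1-ne^{-T}=1-o(1)$, every $S_j$ is hit. A label in $G\setminus S_j$ is beaten in channel $j$ by all of $S_j$. So on this event

$$\mu(D)\ge Z_0:=\int_G\mathbf 1_{A_x}\,dx.$$

A configuration in $A_x$ has at most $K$ points whose individual removal destroys $A_x$. By Mecke,

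$$\int\mathbb P(\eta\notin A_x,\ \eta+y\in A_x)\,dy\le K\,\mathbb P(A_x).\tag{7}$$

By (6), adding a point increases $Z_0$ by at most $KT$. Poincaré and (7) then give $\operatorname{Var}Z_0\le K^2T\,\mathbb EZ_0=O(\ell^9)\,\mathbb EZ_0$. If $\mathbb EZ_0\ge\ell^{10}$, then $Z_0\to\infty$ in probability and we are done. Passing to subsequences, we assume from now on that $\mathbb EZ_0\le\ell^{10}$.

### Step 2: Typical Labels

For $B\subset G$ of mass $\beta\lambda$, Jensen's inequality gives

$$\int_B(\ell-H+\gamma)=\int_B\log(\lambda\mathbb P(A_x))\,dx\le\beta\lambda\log(\ell^{10}/\beta).\tag{8}$$

On the other hand, $\int H\le\zeta n$ implies

$$\int_G(\ell-H)\ge-\lambda(c+o(1))+\int_{G^c}H.\tag{9}$$

Taking $B=G$ in (8) shows that $\int_G\gamma+\int_{G^c}H=O(\lambda h)$. Taking $B=G\cap\{H<\ell\}$ and using (9) again shows that $\int|H-\ell|=O(\lambda h)$.

Let $G_1=\{x\in G:\gamma(x)\le h^{20}\}$. Then $\mu(G_1^c)=O(\lambda h^{-19})$, and hence $\int_{G_1^c}H=O(\lambda\ell h^{-19})$.

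Put $S_j'=\{y\in S_j:t_j(y)\le\tau\}$, and call channel $j$ *bad* if $\mu(S_j'\setminus G_1)>\theta/4$. Since $g(\tau)\ge\theta$, a label $y$ lies in at most $H(y)/\theta$ of the sets $S_j'$. So there are $O(\lambda\ell h^{-7})$ bad channels.

Call a channel of $x$ *moderate* if $\theta\le t_j(x)\le\tau$. Call $x$ *typical* if:

- $x\in G_1$ and $\ell/2\le H(x)\le2\ell$;
- the sum of $(1+t_j)g(t_j)$ over its non-moderate channels is at most $\ell/h$;
- at most $\ell/h$ of its moderate channels are bad.

The integral of $(1+t)g(t)$ outside $[\theta,\tau]$ is $O(\theta\tau)$, and each $S_j'$ has mass $\tau$. By Markov's inequality, the set $\mathcal T$ of typical labels therefore has complement of mass at most $\lambda h^{-3}$. Applying (8) to $G\setminus\mathcal T$ and subtracting from (9) gives $\int_{\mathcal T}(\ell-H)\ge-\lambda(c+o(1))$. By Jensen's inequality,

$$m:=\int_{\mathcal T}e^{-H}\ge e^{-c}-o(1).\tag{10}$$

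Define the *weight* of a channel $j$ of $x$ to be $e^{-t_j(x)}$. A typical label has at most $2\ell/\theta$ moderate channels. Since $g(t)=O(\tau e^{-t})$ on $[\theta,\tau]$, their total weight is at least $c_0\ell/\tau$, for an absolute constant $c_0>0$.

### Step 3: Overlaps Are Small

Let $\kappa_x(y)\le K$ count the channels $j$ of $x$ with $t_j(x)\le\tau$ and $y\in U_j(x)$. We claim that

$$\mu\{y:\kappa_x(y)>h^{27}\}\le K^{-2}\qquad(x\in G_1).\tag{11}$$

Call this set $Y$. For $y\in Y$, Harris gives $\mathbb P(\eta+y\in A_x)\ge e^{-H(x)+h^{21}}$. By (6) and (7), the integral of this probability over $Y$ is at most $K(T+1)e^{-H(x)+h^{20}}$. This proves (11).

Next, let $\Omega_x$ be the set of labels that lie in $U_j(x)$ for at least two moderate $j$. We claim that

$$\mu(\Omega_x)\le\ell^{1/2}h^{O(1)}\qquad(x\in\mathcal T).\tag{12}$$

In proving this, sums and products run over moderate channels. Let $A'$ be the event that their sets $U_j$ are all hit. By Harris, $\gamma(x)\ge\log\mathbb P(A')+\sum_jg(t_j)$. Put

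$$b_j=-g'(t_j)=e^{g(t_j)}-1\in[\theta,1/\theta],$$

$$\Gamma(y)=\sum_{j:\,y\in U_j}g(t_j),\qquad b(y)=\sum_{j:\,y\in U_j}b_j,\qquad f=\min(e^\Gamma,\theta^{-2}).$$

Let $\omega=\ell^{-1/2}$. Split $\eta$ into independent processes $\eta'$ and $\eta''$ with intensities $\omega\mu$ and $(1-\omega)\mu$. Harris's inequality for $\eta''$ gives

$$\mathbb P(A')\ge\mathbb E\exp\Big(-\sum_jg((1-\omega)t_j)\,\mathbf 1[\eta'\cap U_j=\emptyset]\Big).$$

Change the intensity of $\eta'$ to $\omega f\mu$. The relative entropy of this change is $\omega\int(f\log f-f+1)$, so Jensen's inequality yields

$$\log\mathbb P(A')\ge-\sum_jg((1-\omega)t_j)\,e^{-\omega\int_{U_j}f}-\omega\int(f\log f-f+1).$$

Expand to first order in $\omega$. Each of the at most $2\ell/\theta$ summands has remainder $\omega^2h^{O(1)}$, so

$$\gamma(x)\ge\omega\int\big(f\Gamma-f\log f+f-1-b\big)-h^{O(1)}.$$

Where $f=e^\Gamma$, the integrand is $\prod(1+b_j)-1-\sum b_j$, taken over the $j$ with $y\in U_j$. This is at least $\theta^2\mathbf 1_{\Omega_x}$. Elsewhere $\Gamma>2\tau$. Using $b\le2\Gamma/\theta$, the integrand there is at least $\Gamma/(2\tau\theta^2)-1-2\Gamma/\theta\ge1$. Since $\gamma(x)\le h^{20}$, claim (12) follows.

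For moderate $j$, we call $V_j(x)=U_j(x)\setminus\Omega_x$ a *private part* of $x$. The private parts of $x$ are disjoint.

### Step 4: Planting

Fix a typical $x$. Start with a copy $\eta_0$ of $\eta$. Independently for each $j\in J(x)$, let $\xi_j$ be a Poisson process of intensity $\mu$ on $U_j(x)$, conditioned to be nonempty. Go through $J(x)$, moderate channels first, and add $\xi_j$ whenever $U_j(x)$ is currently empty. The result $\eta^+$ lies in $A_x$.

Each step is a Markov kernel that maps the Poisson law $\mathbb P$ to $\mathbb P(\,\cdot\mid U_j\text{ is hit})\le e^{g(t_j)}\mathbb P$. By induction, the law of $\eta^+$ is at most $e^{H(x)}\mathbb P$.

Call the points of $\xi_j$ *balls* whenever $\eta_0$ misses $U_j(x)$. Every added point is a ball. The number $N$ of balls satisfies

$$\mathbb EN=\sum_{j\in J(x)}\frac{t_j}{e^{t_j}-1}\le\sum_{j\in J(x)}(1+t_j)g(t_j)=O(\ell\tau).$$

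After the moderate channels have been processed, the configuration has intensity at most $(1+\kappa_x/\theta)\mu$. At that time $V_j(x)$ can be empty only if $U_j(x)\cap\Omega_x$ is hit. By (11) and (12), the expected number of empty private parts is at most

$$\int_{\Omega_x}\kappa_x(1+\kappa_x/\theta)\le\ell^{1/2}h^{O(1)}.$$

Call the run *good* if $N\le\ell\tau^2$ and $\eta^+$ leaves at most $\ell^{2/3}$ private parts empty. By Markov's inequality, this has probability $1-o(1)$. Define a density $F_x$ by

$$\mathbb E[F_x(\eta)\Phi(\eta)]=e^{-H(x)}\,\mathbb E[\mathbf 1_{\rm good}\,\Phi(\eta^+)]\quad\text{for all bounded measurable }\Phi.\tag{13}$$

We take a jointly measurable version that satisfies $0\le F_x\le\mathbf 1_{A_x}$, depends only on $\eta\cap W(x)$, and vanishes when more than $\ell^{2/3}$ private parts are empty. Then

$$Z:=\int_{\mathcal T}F_x\,dx\le Z_0,\qquad\mathbb EZ=(1-o(1))m.$$

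### Step 5: Weakly Correlated Pairs

Let $x$ and $x'$ be typical. A channel $j$ of $x$ *serves* a moderate channel $j'$ of $x'$ if

$$\mu(U_j(x)\cap V_{j'}(x'))>(1-\delta)\,t_j(x).$$

Each $j$ serves at most one $j'$. When it does, $t_j(x)\le t_{j'}(x')+2\delta\tau$, so $j'$ has at most twice the weight of $j$.

Write $x\to x'$ if the moderate channels of $x'$ not served by a moderate channel of $x$ have total weight at most $2\ell/\tau^2$. Put

$$q(x,x')=\sum_{j\in J(x)}\frac{\mu(U_j(x)\cap W(x'))}{t_j(x)}.$$

By (6), $\int q(x,x')\,dx'\le K^2T$. We claim that

$$x\not\to x'\quad\Longrightarrow\quad\mathbb E[F_xF_{x'}]\le e^{-H(x)}\Big(e^{-H(x')}+q(x,x')\,e^{-\sqrt\ell}\Big).\tag{14}$$

Run the planting for $x$ and use (13) with $\Phi=F_{x'}$. If no ball lies in $W(x')$, then $F_{x'}(\eta^+)=F_{x'}(\eta_0)$, whose mean is at most $e^{-H(x')}$. It remains to bound the probability that $N\le\ell\tau^2$, some ball lies in $W(x')$, and $F_{x'}(\eta^+)>0$.

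By typicality, the non-moderate channels of $x$ serve a total weight of at most $2\ell/h$. So the moderate channels of $x'$ that are not served at all have weight at least $\ell/\tau^2$. Their private parts are missed by $\eta_0$ independently, each with probability at least its weight. Call the missed parts *bins*. By Chernoff's bound, there are at least $\ell/(2\tau^2)$ bins, except with probability $e^{-\ell/(8\tau^2)}$.

Condition on $\eta_0$ and the sizes $|\xi_j|$, with $N\le\ell\tau^2$. The balls are now independent, and each lies in $W(x')$ with probability at most $q(x,x')$. Suppose there are at least $\ell/(2\tau^2)$ bins, and condition further on the position of one specified ball. It misses $M\ge\ell/(3\tau^2)$ bins.

Any other ball enters a given bin with some probability $p\le1-\delta$, and then $1-p\ge\delta^{2p}$ by concavity of the logarithm. Over all balls and bins, these probabilities sum to at most $N$. By Jensen's inequality, the expected number of bins missed by every ball is at least

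$$M\delta^{2N/M}\ge\frac{\ell}{3\tau^2}\,e^{-6\tau^6}=\ell^{1-o(1)}.$$

Moving one ball changes this number by at most one. By the bounded differences inequality [15], it falls $u$ below its mean with probability at most $e^{-2u^2/N}$. The event $F_{x'}(\eta^+)>0$ forces it to be at most $\ell^{2/3}$, and so has conditional probability at most $\exp(-\ell^{1-o(1)})$.

A union bound over the specified ball now bounds the remaining probability by

$$\ell\tau^2\,q(x,x')\Big(e^{-\ell/(8\tau^2)}+e^{-\ell^{1-o(1)}}\Big)\le q(x,x')\,e^{-\sqrt\ell}.$$

This proves (14).

### Step 6: The Remaining Pairs Are Rare

Call typical labels $x$ and $x'$ *twins* if $x\to x'$ and $x'\to x$. We show that the twins of any typical $x$ have mass $o(1)$.

Call $j'$ a *partner* of $j$ if $\mu(S_j'\cap S_{j'}')\ge\theta/2$, allowing $j'=j$. A channel $j$ that is not bad has $h^{O(1)}$ partners. To see this, put $E=S_j'\cap G_1$. Each partner satisfies $\mu(E\cap S_{j'}')\ge\theta/4$, so it contributes at least $\theta^2/32$ to $\int_E\int_E\kappa_z(y)\,dy\,dz$. By (11), this integral is at most $\tau(h^{27}\tau+1)$.

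Let $x'$ be a twin of $x$. Discard the following moderate channels of $x$:

- those that are bad, of total weight at most $\ell/h$;
- those not served by a moderate channel of $x'$, of total weight at most $2\ell/\tau^2$;
- those served by a moderate channel of $x'$ that is not itself served by a moderate channel of $x$, of total weight at most $4\ell/\tau^2$.

The initial weight was at least $c_0\ell/\tau$, and each weight is at most one. So at least $\ell/\tau^2$ channels remain.

For each remaining $j$, there are moderate channels $j'$ of $x'$ and $i$ of $x$ such that $j'$ serves $j$ and $i$ serves $j'$. Thus

$$\mu(U_i(x)\cap U_{j'}(x'))\ge\theta/2>\delta\tau\ge\mu(U_{j'}(x')\setminus V_j(x)).$$

So $U_i(x)$ meets the private part $V_j(x)$, which forces $i=j$. Hence $j$ and $j'$ serve each other. It follows that $j'$ is a partner of $j$, and that $|t_{j'}(x')-t_j(x)|\le\delta\tau$.

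For fixed $x$, $j$ and $j'$, the labels $x'\in S_{j'}$ that satisfy this last inequality have mass at most $2\delta\tau$. Double counting gives

$$\frac\ell{\tau^2}\,\mu\{\text{twins of }x\}\le\frac{2\ell}\theta\cdot h^{O(1)}\cdot2\delta\tau.$$

So the twins of $x$ have mass at most $\delta h^{O(1)}=o(1)$.

### Conclusion of the Proof

For twins, use $\mathbb E[F_xF_{x'}]\le e^{-H(x)}$. For every other pair, use (14) in a direction in which it applies. Integrating over $\mathcal T\times\mathcal T$,

$$\mathbb EZ^2\le m^2+2mK^2Te^{-\sqrt\ell}+o(m)=m^2+o(m).$$

By (10), $m$ is bounded away from zero. Since $\mathbb EZ=(1-o(1))m$, Chebyshev's inequality gives $Z/m\to1$ in probability. Therefore, with probability $1-o(1)$,

$$\mu(D)\ge Z_0\ge Z\ge e^{-c}-o(1).$$

This proves (III) and completes the proof of theorem 4.1. ∎
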